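# Sharp Limits of Greedy Subset Selection for Euclidean Metric Magnitude

Claude

*Autonomous unpublished manuscript*

## Abstract

Metric magnitude measures the effective number of points in a point cloud. Because it is expensive to compute, Andreeva et al. proposed replacing the cloud by a small subset, chosen greedily or from a hierarchy of centers. Their guarantee for greedy selection holds only on the line. We determine its worst case for Euclidean sets of unrestricted dimension. With $k$ points, greedy always reaches a constant times the square root of the largest magnitude of $k$ points, and the exponent $1/2$ cannot be raised. More generally, suppose it takes $n^\beta$ points and is compared with the best $n$ points. For each integer $j\ge2$ and $2/(2j-1)<\beta<2/(2j-3)$, the optimal exponent is exactly $1/j$. The square root also limits every other selection rule: for fixed $\beta<1$ and $\varepsilon>0$, we construct $n$-point sets of magnitude $M=n^{\Omega(1)}$ in which every subset of at most $n^\beta$ points has magnitude at most $M^{1/2+\varepsilon}$. All our examples have dimension $O(\log n)$, and the worst-case approximation ratio of greedy in $\mathbb R^D$ is $2^{\Theta(D)}$.

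## 1 Introduction

Magnitude is a notion of size for metric spaces (Leinster 2013). Distant points contribute about one unit each, while a tight cluster counts as roughly one point. Computing it requires solving a dense linear system, so it is natural to look for a small subset $S\subset X$ with $\mathrm{Mag}(S)$ close to $\mathrm{Mag}(X)$.

Andreeva et al. (2025) give two ways of finding one. *Greedy Maximization* repeatedly adds the point that increases magnitude the most. *Discrete Centers* adds points from a hierarchy of nets, from coarse to fine. Both work well in their experiments. They prove that magnitude is submodular on the line, where greedy therefore achieves a $1-1/e$ fraction of the optimum (Nemhauser, Wolsey and Fisher 1978). They also show that submodularity fails in high dimension. This leaves open what greedy guarantees in general, and whether a better rule could always find a representative small subset.

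**Our contributions.** We answer both questions for Euclidean point sets. Let $G_k$ be the magnitude of the first $k$ greedy points, and $\mathrm{OPT}_n$ the largest magnitude of at most $n$ input points. Taking $k=n$ gives the usual approximation problem. Taking $n=\#X$ gives the problem of estimating $\mathrm{Mag}(X)$.

Section 3.1 gives a guarantee that depends on neither the dimension nor the spacing of the points. For $k=\lceil n^\beta\rceil$ it reads as follows.

| Budget | Guarantee |
|---|---|
| $2/3<\beta<2$ | $G_k=\Omega(\mathrm{OPT}_n^{1/2})$ |
| $2/5<\beta<2/3$ | $G_k=\Omega(\mathrm{OPT}_n^{1/3})$ |
| $\frac2{2j-1}<\beta<\frac2{2j-3}$, $j\ge2$ | $G_k=\Omega(\mathrm{OPT}_n^{1/j})$ |

Our main result is a construction showing that every exponent in this table is optimal (Sections 3.2 and 3.3). In particular, greedy can lose a polynomial factor against the best $n$ points even when it may take $n^{1.99}$ points.

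Section 3.4 shows that no subset of size $n^\beta$, with $\beta<1$ fixed, can beat the exponent $1/2$ on worst-case $n$-point inputs. So for $2/3<\beta<1$, greedy has the best exponent of any selection rule, whatever its running time. Section 3.5 shows that the worst-case ratio of greedy is exponential in the dimension.

Section 2 gives the background and Section 4 discusses related work. Proofs are in the appendix.

## 2 Technical Background

All point sets are finite subsets of a Euclidean space, and all logarithms are natural. The letters $c,C$ denote positive constants whose values may change. They are absolute unless a dependence is indicated.

### 2.1 Metric Magnitude

The similarity matrix $\zeta_Y=(e^{-|x-y|})_{x,y\in Y}$ is positive definite (Leinster 2013).

**Definition 1 (Weighting and magnitude).** The weighting of $Y$ is $w_Y=\zeta_Y^{-1}\mathbf 1$, and $\mathrm{Mag}(Y)$ is the sum of its entries.

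For a finitely supported signed measure $w$, write $\langle w,h\rangle=\sum_xw(x)h(x)$ and
$$E_t(w)=\sum_{x,y}w(x)w(y)e^{-t|x-y|},\qquad E=E_1 .$$

**Definition 2 (Interpolation norm).** For a function $h$ defined on $Y$,
$$\|h\|_Y^2=h^{\mathsf T}\zeta_Y^{-1}h=\max_{0\ne w\in\mathbb R^Y}\frac{\langle w,h\rangle^2}{E(w)} .$$

Thus $\mathrm{Mag}(Y)=\|1\|_Y^2$, and magnitude is monotone under inclusion.

### 2.2 Scaling and Gaussian Kernels

Let $Q_\lambda(w)=\sum_{x,y}w(x)w(y)e^{-\lambda|x-y|^2}\ge0$. The exponential kernel is a mixture of Gaussians (Schoenberg 1938):
$$E_t(w)=\int_0^\infty Q_\lambda(w)\,\frac{t\,e^{-t^2/(4\lambda)}}{\sqrt{4\pi\lambda^3}}\,d\lambda .$$
Comparing densities gives
$$E_t(w)\le tE(w)\qquad(t\ge1).\tag{1}$$
Let $\mu$ be the mixing probability measure for $t=1$. In the variable $s=1/(4\lambda)$ its density is $e^{-s}/\sqrt{\pi s}$. In particular, $\mu((0,\lambda])\le e^{-1/(4\lambda)}$.

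**Definition 3 (Potential and residual).** The potential of $S$ is $f_S(x)=\sum_{y\in S}w_S(y)e^{-|x-y|}$. Its residual is $\rho_S=1-f_S$, which vanishes on $S$.

Let $\Phi$ be a feature map of the kernel $e^{-|x-y|}$, and put $v=\sum_yw_S(y)\Phi(y)$. Then $|v|^2=\mathrm{Mag}(S)$, and $\langle w,f_S^i\rangle$ is the inner product of $v^{\otimes i}$ with $\sum_xw(x)\Phi(x)^{\otimes i}$. The latter vector has squared norm $E_i(w)$. By (1), for every $Y$ and every integer $i\ge1$,
$$\|f_S^i\|_Y^2\le i\,\mathrm{Mag}(S)^i.\tag{2}$$

### 2.3 Subset Selection Algorithms

Greedy starts from a uniformly random point of $X$ and then adds a point of largest gain in each step. We run it until it has $k$ points or exhausts $X$, and call the resulting magnitude $G_k$. Stopping earlier, as the tolerance rule of Andreeva et al. may do, cannot give a larger value.

Block inversion shows that the gain of $x\notin S$ is
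$$\mathrm{Mag}(S\cup\{x\})-\mathrm{Mag}(S)=\|\rho_S\|_{S\cup\{x\}}^2=\frac{\rho_S(x)^2}{\sigma^2}\ge\frac{\rho_S(x)^2}{2r_S(x)} .\tag{3}$$
Here $r_S(x)=\min\{1,\mathrm{dist}(x,S)\}$, and $\sigma$ is the distance from $\Phi(x)$ to the span of $\Phi(S)$. The inequality holds because $\sigma^2\le1-e^{-2\,\mathrm{dist}(x,S)}$.

The Discrete Center hierarchy is a nested sequence $X=S_0\supseteq S_1\supseteq\cdots$, traversed from the coarsest level to the finest. We use only that $S_1$ is a maximal subset whose pairwise distances exceed $1$.

## 3 Limits of the Approximation Algorithms

We begin with the guarantee, since its proof indicates what a worst case must look like.

### 3.1 A guarantee for greedy subset selection

Some greedy step has gain $O(G_k/k)$. By (3), the residual $\rho$ at that step is small on all of $X$. It may still vary quickly between close points, and so have a large interpolation norm. Passing to $\rho^j$ suppresses this variation, while by (2) the squared norm of $1-\rho^j$ is only $O(G_k^j)$.

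**Theorem 1.** *Let $X\subset\mathbb R^D$ be finite and let $n,k\ge2$. For every starting point, every way of breaking ties and every integer $j\ge2$,*
$$\mathrm{OPT}_n\le C_j\,G_k^{\,j}\left(1+\frac{n\log(nk)}{k^{\,j-1/2}}\right),$$
*where $C_j$ depends only on $j$. In particular, $G_k\ge c\sqrt{\mathrm{OPT}_k}$.*

*If distinct points of $X$ are at distance at least $d_0\in(0,1]$, then also*
$$\sqrt{\mathrm{OPT}_n}\le\sqrt{G_k}\left(1+C\sqrt{\frac{n\log(nk)\log(e/d_0)}{\sqrt k}}\right).$$

The first bound gives the table in the introduction. At a threshold $\beta=2/(2j-1)$ it gives $G_k=\Omega((\mathrm{OPT}_n/\log n)^{1/j})$. The second bound gives $G_k\ge(1-o(1))\mathrm{OPT}_n$ for $\beta>2$, provided that $d_0\ge n^{-O(1)}$.

### 3.2 Point sets that hide their magnitude

We place short columns of $j$ points on a level surface $F=1$ of a function $F$ of moderate norm. On a sparse subset, $F$ is nearly constant, which keeps the magnitude at most about $\|F\|^2$. Full columns, however, carry finite differences that annihilate $F,\dots,F^{j-1}$. With enough columns the magnitude rises to about $\|F\|^{2j}$, provided the geometry offers no cheaper way to represent the constant $1$. The radii in the next lemma are chosen to ensure this.

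Fix an integer $j\ge2$ and $\eta\in(0,1/10]$. Put $z_0=1/(8j+8)$ and $W(z)=\max\{1,e^{-\eta^2z}\}$.

**Lemma 2.** *There are $u_1,\dots,u_q\in(0,\eta^2)$ and real numbers $\alpha_1,\dots,\alpha_q$ such that $\psi(z)=\sum_i\alpha_ie^{-u_iz}$ satisfies*
$$\psi(0)=1,\qquad|\psi(z)|\le e^{\eta/2}W(z)\ \ (z\in\mathbb R),\qquad|\psi(z)|\le\tfrac12e^{-j}\ \ (z\ge z_0).$$

Let $A=\sum_i\alpha_i^2$, and fix any positive integer $N$ with $A/N\le\min\{e^{2\eta}-e^\eta,\ e^{-2j}/2\}$. Put
$$d=qN,\qquad\kappa=\frac{N}{e^{2j}A}\ge2 .$$
Both $d$ and $\kappa$ are proportional to $N$. Index the standard basis of $\mathbb R^d$ by pairs $(i,a)$, and define
$$B=\{\sqrt{u_i}\,e_{i,a}:1\le i\le q,\ 1\le a\le N\}.$$
For a large integer $m$, let $Y=\sqrt m\,B^m\subset\mathbb R^{dm}$ be the scaled Cartesian power, and set
$$\lambda_0=\frac1{\eta m},\qquad\varphi(y)=e^{\lambda_0|y|^2-m},\qquad F(x,y)=\frac{x}{\varphi(y)},\qquad\delta=\kappa^{-m/(2j-3)} .$$
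Our point set is
$$T=\big\{\big((1+l\delta)\varphi(y),\,y\big):y\in Y,\ l=0,\dots,j-1\big\}\subset\mathbb R\times\mathbb R^{dm}.$$
It has $jd^m$ points. On $Y$ we have $|y|\le\eta m$ and $e^{-m}\le\varphi\le e^{-(1-\eta)m}$. Each column has diameter at most $j\delta$, different columns are $\Omega(\sqrt m)$ apart, and $|1-F|\le j\delta$ on $T$.

**Proposition 3.** *Fix $j,\eta,N$ as above and any $K>0$. The following hold for all large $m$.*

*(a) $\mathrm{Mag}(T)\ge e^{2j(1-3\eta)m}$.*

*(b) Let $S\subset\{(x,y):|x|\le e^{-m/2},\ |y|\le m\}$, where $y$ may have any dimension. If $\#S\le e^{Km}$ and distinct points of $S$ are at distance at least $e^{-Km}$, then*
$$\sqrt{\mathrm{Mag}(S)}\le e^{(1+\eta)m}+\|1-F\|_S .$$

### 3.3 The lower bound for greedy

Run on $T$ alone, greedy could discover the columns. We therefore add decoys taken from rotated copies of $T$. Each decoy has a larger gain than every point of $T$ when its turn comes, but the rest of its column is absent.

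**Theorem 4.** *Fix an integer $j\ge2$, $0<\beta<2/(2j-3)$ and $\varepsilon>0$. There are $c,C>0$, depending on these parameters, with the following property. For every large $n$ and $k=\lceil n^\beta\rceil$, there is $X\subset\mathbb R^D$ with $D\le C\log n$ and $\mathrm{OPT}_n\ge n^c$ such that, with probability $1-o(1)$ over the starting point, greedy meets no ties and*
$$G_k\le\mathrm{OPT}_n^{\,1/j+\varepsilon}.$$
*If $\beta<1$, then $\#X=n$ and so $\mathrm{OPT}_n=\mathrm{Mag}(X)$. Otherwise $\#X\le Ck\log n$.*

If we ask only for one bad starting point, the proof gives a set with minimum distance $n^{-O(1)}$. For such inputs and a worst-case start, Theorems 1 and 4 show that $\beta=2$ is the threshold at which greedy catches up with the best $n$ points.

### 3.4 Arbitrary subsets and the Discrete Center hierarchy

With columns of two points, a small subset cannot do much better even if it contains whole columns.

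**Theorem 5.** *Fix $0<\beta<1$ and $\varepsilon>0$. There are $c,C>0$, depending on these parameters, such that for infinitely many $n$ there is an $n$-point set $X\subset\mathbb R^D$ with $D\le C\log n$, $\mathrm{Mag}(X)\ge n^c$ and*
$$\mathrm{Mag}(S)\le\mathrm{Mag}(X)^{1/2+\varepsilon}\quad\text{for every }S\subset X\text{ with }\#S\le n^\beta .$$
*The same bound holds for the first $n/2$ points of every Discrete Center hierarchy of $X$.*

### 3.5 Dependence on the dimension

Let $\mathcal R(D)$ be the supremum of $\mathrm{OPT}_k/G_k$ over all finite $X\subset\mathbb R^D$, all $k$ and all runs of greedy.

**Theorem 6.** *We have $\mathcal R(D)\le2^{CD}$ for every $D$, and $\mathcal R(D)\ge2^{cD}$ for every large $D$.*

So greedy has a constant-factor guarantee in each fixed dimension. The logarithmic dimension in Theorem 4 is the smallest order at which the ratio can be polynomial in $k$.

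## 4 Related work

The closest work is Andreeva et al. (2025). Their counterexample to submodularity places points on orthogonal axes, as does our set $B$, but it gives no lower bound on the approximation ratio. Huntsman, Thomas and Ukawu (2026) point out the lack of guarantees for the greedy scheme. Devriendt (2025) proves submodularity-type results for spaces satisfying additional positivity conditions. Exact subset selection is NP-hard in the plane (Emmerich, Pereverdieva and Deutz 2026) and is solved by dynamic programming on the line (Emmerich 2026). We know of no earlier polynomial lower bound for greedy on this problem, nor of a nontrivial guarantee free of both dimension and spacing.

Greedy magnitude maximization is a case of forward regression. The eigenvalue guarantee of Das and Kempe (2011) applies, but it degenerates as two points approach each other. By (3), the algorithm is also $f/P$-greedy kernel interpolation of the constant function. Selecting a step with small residual, as we do in (5) below, is standard there; see Wenzel, Santin and Haasdonk (2021).

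The description of magnitude by an interpolation norm is due to Meckes (2015). His comparison with maximum diversity in fixed dimension is the idea behind the upper bound in Theorem 6. Barceló and Carbery (2018) showed how normal derivatives enter the magnitude of a solid body. Gimperlein and Goffeng, and Willerton, observed that thin shells need not approximate the magnitude of a sphere (see Meckes 2019). Our columns are a discrete form of that effect. Pendyala (2026) gives further discontinuity examples, including some in $\ell_1^3$. The trace argument in Lemma 7 adapts the proof by Asao and Gomi (2025) of the Gomi–Meckes bound $\mathrm{Mag}(X)\le\#X$. Lemma 2 uses the classical duality argument for Bernstein's weighted approximation problem.

## 5 Conclusion

For Euclidean sets of unrestricted dimension, the exponent guaranteed by greedy is a step function of its budget, with values $1/2,1/3,1/4,\dots$ below the quadratic threshold. For subsets of size $n^\beta$ with $2/3<\beta<1$, no selection rule has a better exponent.

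The examples are asymptotic and their constants are not explicit, so they do not conflict with the good performance seen in experiments. We have not determined the best power of $k$ in the worst-case ratio $\mathrm{OPT}_k/G_k$, which our results place in $(0,1/2]$. We also leave open whether the dependence on $d_0$ in Theorem 1 can be removed.

## References

Andreeva, R.; Ward, J.; Skraba, P.; Gao, J.; and Sarkar, R. 2025. Approximating metric magnitude of point sets. *AAAI* 39, 15374–15381. arXiv:2409.04411.

Asao, Y.; and Gomi, K. 2025. Geometric interpretation of magnitude. arXiv:2510.26118.

Barceló, J. A.; and Carbery, A. 2018. On the magnitudes of compact sets in Euclidean spaces. *Amer. J. Math.* 140, 449–494.

Das, A.; and Kempe, D. 2011. Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. *ICML*.

Devriendt, K. 2025. The geometry of magnitude for finite metric spaces. arXiv:2510.14684.

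Emmerich, M. 2026. Exact dynamic programming for Solow–Polasky diversity subset selection on lines and staircases. arXiv:2604.26929.

Emmerich, M.; Pereverdieva, K.; and Deutz, A. 2026. Maximum Solow–Polasky diversity subset selection is NP-hard even in the Euclidean plane. arXiv:2604.19484.

Huntsman, S.; Thomas, J.; and Ukawu, C. 2026. Scalably computing metric magnitude. arXiv:2607.23354.

Leinster, T. 2013. The magnitude of metric spaces. *Doc. Math.* 18, 857–905.

Meckes, M. W. 2015. Magnitude, diversity, capacities, and dimensions of metric spaces. *Potential Anal.* 42, 549–572.

Meckes, M. W. 2019. On the magnitude and intrinsic volumes of a convex body in Euclidean space. arXiv:1904.08923.

Nemhauser, G. L.; Wolsey, L. A.; and Fisher, M. L. 1978. An analysis of approximations for maximizing submodular set functions I. *Math. Programming* 14, 265–294.

Pendyala, V. S. 2026. Thirteen results in magnitude theory. arXiv:2610.13958.

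Schoenberg, I. J. 1938. Metric spaces and completely monotone functions. *Ann. of Math.* 39, 811–841.

Wenzel, T.; Santin, G.; and Haasdonk, B. 2021. Analysis of target data-dependent greedy kernel algorithms: convergence rates for $f$-, $f\cdot P$- and $f/P$-greedy. arXiv:2105.07411.

## Appendix: Proofs of theorems

### A.1 Two dimension-free estimates

**Lemma 7.** *Let $n\ge2$, $\#Y\le n$ and $h:Y\to[-a,a]$. Suppose $|h(x)-h(y)|\le\omega(|x-y|)$, where $\omega$ is continuous, concave and nondecreasing with $\omega(0)=0$. Then*
$$\|h\|_Y^2\le Cn\left(a^2+\sqrt{\log n}\int_0^\infty\frac{\omega(u)^2}{u^2}\,du\right).$$
*In particular, if $h$ is $b$-Lipschitz, then*
$$\|h\|_Y^2\le Cn\,a\big(a+b\sqrt{\log n}\big).\tag{4}$$

*Proof.* We may assume $\#Y\ge2$. Fix $w$ on $Y$ with $E(w)=1$, and put $J(s)=Q_{1/(4s)}(w)$. By Section 2.2, $\int_0^2J(s)s^{-1/2}ds\le C$. Write $H_sg(x)=\mathbb E\,g(x+\sqrt s\,\xi)$, where $\xi$ is a standard Gaussian vector.

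Let $v_x\in L^2(\mathbb R^D)$ be the square root of the density of $\mathcal N(x,sI)$. The inner product of $v_x$ and $v_y$ is $e^{-|x-y|^2/(8s)}$. So the operator $\sum_xw(x)v_xv_x^*$ has rank at most $n$ and squared Hilbert–Schmidt norm $J(s)$. Its trace norm is therefore at most $\sqrt{nJ(s)}$. Pairing it with multiplication by a bounded function $g$ gives
$$|\langle w,H_sg\rangle|\le\|g\|_\infty\sqrt{nJ(s)} .$$

Define a seminorm by $[z]=\max z\cdot(x-y)/|x-y|$, the maximum being over distinct $x,y\in Y$. It equals $|z|$ on $Y-Y$. Since it is a maximum over at most $n^2$ unit vectors, $\mathbb E[\xi]\le2\sqrt{\log n}$, where $[\xi]$ denotes this seminorm of $\xi$.

Extend $h$ to $\mathbb R^D$ by McShane's formula $\min_{y\in Y}\{h(y)+\omega([z-y])\}$, truncated to $[-a,a]$. The extension satisfies $|h(z)-h(z')|\le\omega([z-z'])$. By Jensen's inequality, $\|h-H_sh\|_\infty\le\omega(2\sqrt{s\log n})$.

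Apply these bounds to the telescoping identity
$$h=H_sh+\sum_{i\ge1}H_{s/2^i}\big(h-H_{s/2^i}h\big),$$
and average over $s\in[1,2]$ with respect to $ds/s$. This gives
$$|\langle w,h\rangle|\le C\sqrt n\left(a\int_1^2\sqrt{J(s)}\,\frac{ds}s+\int_0^1\omega\big(2\sqrt{s\log n}\big)\sqrt{J(s)}\,\frac{ds}s\right).$$
By Cauchy–Schwarz,
$$\langle w,h\rangle^2\le Cn\left(a^2+\int_0^1\omega\big(2\sqrt{s\log n}\big)^2s^{-3/2}\,ds\right).$$
Substituting $u=2\sqrt{s\log n}$ proves the first claim. For (4), take $\omega(u)=\min\{2a,bu\}$. ∎

**Lemma 8.** *Let $k\ge2$, $\#S\le k$ and $r=r_S(x)>0$. If $|x-y|\le r/2$, then*
$$|f_S(x)-f_S(y)|\le C|x-y|\sqrt{\mathrm{Mag}(S)\log k\,/\,r}.$$

*Proof.* Put $\Delta=|x-y|$ and $t=2\log(2k)/r$. Split the kernel as $e^{-u}=\theta(u)+e^{-tu}/t$. We bound the contribution of each part to $f_S(x)-f_S(y)$, using $E(w_S)=\mathrm{Mag}(S)$.

By (1), the kernel $\theta$ is positive semidefinite, and its quadratic form is at most $E$. Since $-\theta'(u)=e^{-u}-e^{-tu}\le tu$, we have $2(\theta(0)-\theta(\Delta))\le t\Delta^2$. By Cauchy–Schwarz, the first part contributes at most $\Delta\sqrt{t\,\mathrm{Mag}(S)}$.

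The second part contributes $\langle w_S,h\rangle$, where $h(p)=(e^{-t|p-x|}-e^{-t|p-y|})/t$. On $\{|z|\ge r/2\}$, the gradient of $e^{-t|z|}/t$ has norm at most $1/(2k)$ and Lipschitz constant at most $(t+2/r)/(2k)\le t/k$. The segment from $x$ to $y$ stays at distance at least $r/2$ from $S$. Integrating along it shows that on $S$ the function $h$ is bounded by $\Delta/k$ and is $(t\Delta/k)$-Lipschitz. By (4), $\|h\|_S^2\le Ct\Delta^2$. So this part contributes at most $C\Delta\sqrt{t\,\mathrm{Mag}(S)}$. ∎

### A.2 Proof of Theorem 1

We may assume $\#X\ge k$. Write $G=G_k$. The $k-1$ gains sum to $G-1$, so one of them is at most $2G/k$. Let $S$ be the set held before that step, and abbreviate $f_S,\rho_S,r_S$ to $f,\rho,r$. Then $\mathrm{Mag}(S)\le G$. Since the step was greedy, (3) gives
$$|\rho(x)|\le\gamma\sqrt{r(x)}\quad(x\in X),\qquad\gamma=2\sqrt{G/k}.\tag{5}$$

Put $\Lambda=\sqrt{G\log k}$, so that $\gamma\le C\Lambda$. Take distinct $x,y\in X$ with $r:=r(x)\ge r(y)$, and let $\Delta=|x-y|$. If $\Delta\le r/2$, then (5) and Lemma 8 give
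$$|\rho(x)^j-\rho(y)^j|\le j(\gamma\sqrt r)^{j-1}\cdot C\Lambda\Delta/\sqrt r\le Cj\gamma^{j-1}\Lambda\Delta,$$
because $j\ge2$ and $r\le1$. If $\Delta>r/2$, the same difference is at most $2\gamma^jr\le4\gamma^j\Delta$.

So on $X$ the function $\rho^j$ is bounded by $\gamma^j$ and is $Cj\gamma^{j-1}\Lambda$-Lipschitz. For $U\subset X$ with $\#U\le n$, (4) gives
$$\|\rho^j\|_U^2\le C_jn\gamma^{2j-1}\Lambda\sqrt{\log n}\le C_jG^j\,\frac{n\log(nk)}{k^{j-1/2}} .$$
Also, $1-\rho^j$ is a polynomial of degree $j$ in $f$ with no constant term. By (2) and $G\ge1$, we have $\|1-\rho^j\|_U\le2^j\sqrt j\,G^{j/2}$. The first claim follows from $\|1\|_U\le\|1-\rho^j\|_U+\|\rho^j\|_U$.

For the second claim, we show $|\rho(x)-\rho(y)|\le C\sqrt{\gamma\Lambda\Delta}$. If $\Delta\le r/2$, take the geometric mean of the bounds $2\gamma\sqrt r$ and $C\Lambda\Delta/\sqrt r$. If $\Delta>r/2$, the first of these bounds suffices. Hence Lemma 7 applies to $\rho$ with $a=\gamma$ and
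$$\omega(u)=C\sqrt{\gamma\Lambda}\,\min\{u/\sqrt{d_0},\ \sqrt u,\ 1\}.$$
It gives $\|\rho\|_U^2\le CG\,n\log(nk)\log(e/d_0)/\sqrt k$. Finally, $\|1\|_U\le\|f\|_U+\|\rho\|_U$ and $\|f\|_U\le\sqrt G$. ∎

### A.3 Proof of Lemma 2

We claim that the functions $e^{-uz}/W(z)$, for $0<u<\eta^2$, span a dense subspace of $C_0(\mathbb R)$. Suppose a finite signed measure $\sigma$ annihilates them. The function $u\mapsto\int e^{-uz}W(z)^{-1}d\sigma(z)$ is holomorphic on the strip $0<\operatorname{Re}u<\eta^2$. It vanishes at the real points of the strip, and hence everywhere. On the line $\operatorname{Re}u=\eta^2/2$ it is the Fourier transform of the finite measure $e^{-\eta^2z/2}W(z)^{-1}d\sigma(z)$. Thus $\sigma=0$, and the claim follows from the Hahn–Banach theorem.

Let $g(z)=\max\{0,1-|z|/z_0\}$. For any $\epsilon\in(0,1)$, the claim gives a finite combination $\psi_0$ of the functions $e^{-uz}$ with $|\psi_0-g|\le\epsilon W$. Put $\psi=\psi_0/\psi_0(0)$. Then $|\psi|\le\frac{1+\epsilon}{1-\epsilon}W$ everywhere, and $|\psi|\le\frac{\epsilon}{1-\epsilon}$ on $[z_0,\infty)$. Take $\epsilon$ small. ∎

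### A.4 Proof of Proposition 3

In Sections A.4–A.6, implied constants may depend on all fixed parameters, but not on $m$.

**Part (a).** We construct a measure on $T$ with total mass $1$ and small energy.

*The measure on $Y$.* Let $\nu_1$ give weight $\alpha_i/N$ to $\sqrt{u_i}\,e_{i,a}$. Its mass is $\psi(0)=1$. Distinct points of $B$ are orthogonal, so for $z>0$ and integers $p\ge0$,
$$Q_z\big(e^{p|\cdot|^2/\eta}\nu_1\big)=\psi(z-p/\eta)^2+\frac1N\sum_i\alpha_i^2e^{2pu_i/\eta}(1-e^{-2zu_i}).$$
The last term is at most $e^{2\eta p}A/N$, and $W(z-p/\eta)\le e^{\eta p}$. By Lemma 2 and the choice of $N$, the whole expression is at most $e^{2\eta(p+1)}$. When $p=0$ and $z\ge z_0$, it is at most $e^{-2j}$.

Let $\nu$ be the $m$-fold product of $\nu_1$, carried to $Y$. Gaussian kernels factor over products, so
$$Q_\lambda(\varphi^p\nu)=e^{-2pm}\,Q_{m\lambda}\big(e^{p|\cdot|^2/\eta}\nu_1\big)^m .$$
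It follows that
$$Q_\lambda(\varphi^p\nu)\le e^{-2(1-2\eta)pm}\qquad(p\ge1,\ \lambda>0),\tag{6}$$
and
$$\int Q_\lambda(\nu)\,d\mu\le e^{-2jm}+e^{2\eta m}\mu\big((0,z_0/m]\big)\le2e^{-2jm}.\tag{7}$$

*The measure on a column.* Let $t_l=1+l\delta$, which lies in $[1,2]$ for large $m$. Let $c_0,\dots,c_{j-1}$ be the values at $0$ of the Lagrange basis polynomials for these nodes. Then $|c_l|\le(2/\delta)^{j-1}$. The numbers $b_p=\sum_lc_lt_l^p$ satisfy
$$b_0=1,\qquad b_1=\dots=b_{j-1}=0,\qquad|b_p|\le4^p .$$
For the last bound, use Newton's form of the interpolant of $t^p$. Its divided difference of order $i$ is at most $\binom pi2^{p-i}$. The accompanying product, evaluated at $0$, has absolute value at most $2^i$.

Let $w_y$ give weight $c_l$ to $(t_l\varphi(y),y)$, and set $w=\sum_y\nu(y)w_y$. This is a measure of mass $1$ on $T$. We estimate $E(w)=\int Q_\lambda(w)\,d\mu$ in two ranges.

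*The range $\lambda\le m$.* Write $e^{-\lambda(x-x')^2}=\mathbb E\,e^{\mathrm i\xi(x-x')}$ with $\xi\sim\mathcal N(0,2\lambda)$. Let $\Psi$ be a feature map of $e^{-\lambda|y-y'|^2}$. Expanding the exponential gives
$$Q_\lambda(w)=\mathbb E\,\Big\|\sum_{p\ge0}\frac{b_p(\mathrm i\xi)^p}{p!}\sum_y\nu(y)\varphi(y)^p\Psi(y)\Big\|^2 .$$
We have $\mathbb E\,\xi^{2p}\le(4\lambda)^pp!$. Minkowski's inequality and (6) now give
$$\sqrt{Q_\lambda(w)}\le\sqrt{Q_\lambda(\nu)}+\sum_{p\ge j}\big(8\sqrt m\,e^{-(1-2\eta)m}\big)^p .$$
By (7), this range contributes $O(m^je^{-2j(1-2\eta)m})$ to $E(w)$.

*The range $\lambda>m$.* Different columns are $\Omega(\sqrt m)$ apart, and $\|w\|_1=e^{O(m)}$. So pairs from different columns contribute at most $e^{-\Omega(m^2)}$ in total. Pairs within a column contribute at most $\sum_y\nu(y)^2E(w_y)$. Each $w_y$ has mass $1$ and a support of diameter at most $j\delta$. Hence
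$$E(w_y)\le1+j\delta\Big(\sum_l|c_l|\Big)^2=O(\delta^{3-2j})=O(\kappa^m).$$
Since $\sum_y\nu(y)^2=(A/N)^m$, this range contributes $O(e^{-2jm})$.

Thus $\mathrm{Mag}(T)\ge1/E(w)\ge e^{2j(1-3\eta)m}$ for large $m$.

**Part (b).** By the triangle inequality, it suffices to prove $\|F\|_S\le e^{(1+\eta)m}$. Take $w$ on $S$ with $E(w)=1$. Applying (4) to the sign of $w$ gives $\|w\|_1\le e^{O(m)}$.

We first bound $Q_{\lambda_0}(w)$. With $P_i$ the Legendre polynomials, let
$$\chi(\tau)=\sum_{i=0}^{m^2}\big(i+\tfrac12\big)P_i(0)P_i(\tau).$$
Then $|\chi|\le(m^2+1)^2$ on $[-1,1]$, and $\int_{-1}^1\chi P=P(0)$ for every polynomial $P$ of degree at most $m^2$.

A distance $r$ in $S$ is at most $3m$, so $z=\lambda_0r^2/2$ is $O(m)$. On $[-1,1]$, the Taylor polynomial of degree $m^2$ for $\tau\mapsto e^{-z\tau}$ has error at most $e^zz^{m^2+1}/(m^2+1)!\le e^{-\Omega(m^2\log m)}$. Hence
$$\Big|e^{-\lambda_0r^2}-\int_{-1}^1\chi(\tau)e^{-\lambda_0(1+\tau/2)r^2}d\tau\Big|\le e^{-m^2}.$$
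For large $m$, the density of $\mu$ on $[\lambda_0/2,3\lambda_0/2]$ is at least $e^{-\eta m/2}$. Summing over pairs of points and using $Q_\lambda\ge0$, we obtain
$$Q_{\lambda_0}(w)\le m^{O(1)}e^{\eta m/2}E(w)+e^{-m^2}\|w\|_1^2\le m^{O(1)}e^{\eta m/2}.\tag{8}$$

Next we approximate $F=e^mx\,e^{-\lambda_0|y|^2}$ by
$$\tilde F(x,y)=e^m\,e^{-\lambda_0(x^2+|y|^2)}\sum_{i=0}^m\frac{\lambda_0^ix^{2i+1}}{i!}.$$
On $S$ we have $\lambda_0x^2\le e^{-m}$, so $|F-\tilde F|\le e^{-m^2}$. Expand the Gaussian kernel in monomials and keep only the powers of $x$. This gives
$$Q_{\lambda_0}(w)\ge\sum_{p\ge0}\frac{(2\lambda_0)^p}{p!}\big\langle w,\,x^pe^{-\lambda_0(x^2+|y|^2)}\big\rangle^2 .$$
By Cauchy–Schwarz,
$$\langle w,\tilde F\rangle^2\le\frac{e^{2m}Q_{\lambda_0}(w)}{2\lambda_0}\sum_{i=0}^m(2i+1)\binom{2i}{i}4^{-i}\le\frac{(m+1)^2}{2\lambda_0}\,e^{2m}Q_{\lambda_0}(w).$$
With (8), this yields $|\langle w,F\rangle|\le m^{O(1)}e^{(1+\eta/4)m}+o(1)\le e^{(1+\eta)m}$. ∎

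### A.5 Proof of Theorem 4

*Parameters.* Choose $\eta$ so that $\frac{1+\eta}{j(1-3\eta)}<\frac1j+\varepsilon$. Since $\beta<2/(2j-3)$, we can then choose $N$ so large that $\kappa^{2/(2j-3)}>(2d)^\beta$. Given $n$, let $m=\lfloor\log n/\log(2d)\rfloor$. For large $n$,
$$\#T=jd^m=o(n),\qquad k\le\delta^{-2}.$$

*Separated copies.* Fix an integer $L>\kappa^{2/(2j-3)}$, and regard $\mathbb R^d$ as a subset of $\mathbb C^d$. Multiplying each of the $m$ blocks of $y$ by an $L$-th root of unity gives $L^m\ge k+1$ isometric copies of $T$ in $\mathbb R^D$, where $D=2dm+1$. These maps preserve $F$. Points in different copies are $\Omega(\sqrt m)$ apart, as one sees in any block where the roots differ. Let $V$ be the union of $k+1$ copies.

Call $S\subset V$ a *transversal* if it has at most $k$ points and at most one in each copy. On a transversal, $1-F$ is bounded by $j\delta$ and is $j\delta$-Lipschitz. By (4),
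$$\|1-F\|_S^2=O\big(k\delta^2\sqrt{\log k}\big)=O(\sqrt m).$$
Proposition 3(b) then gives $\mathrm{Mag}(S)=O(e^{2(1+\eta)m})$.

*Removing ties.* The residual $\rho_S$ is $\|w_S\|_1$-Lipschitz and vanishes on $S$. By (3) and (4), the gain of a point therefore tends to $0$ as its distance from $S$ tends to $0$. This convergence is uniform while $\#S$ and $\|w_S\|_1$ stay bounded. The gain tends to $1$ as the point moves to infinity.

Consequently, for nonempty $S\subset V$ and distinct $p,p'\in V\setminus S$, the difference $\mathrm{Mag}(S\cup\{p\})-\mathrm{Mag}(S\cup\{p'\})$ is not identically zero as a function of the positions. It is real analytic on the connected open set of configurations of distinct points, so its zero set has measure zero. An arbitrarily small perturbation of $V$ thus makes all these finitely many differences nonzero. Choose one that changes each distance and each subset's magnitude by a factor of at most $2$.

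*The decoys.* Pick any $s_1\in V$. Given $s_1,\dots,s_i$ with $i<k$, let $s_{i+1}$ be the point of largest gain among all copies that contain none of $s_1,\dots,s_i$. At the end, one copy $T'$ is unused. Put
$$X_0=\{s_1,\dots,s_k\}\cup T'.$$
Every point of $X_0\setminus\{s_1,\dots,s_i\}$ was a candidate when $s_{i+1}$ was chosen. So greedy on $X_0$, started at $s_1$, selects $s_2,\dots,s_k$ in order. Each winner is unique. Its gain is positive, because it strictly exceeds another nonnegative gain. The output is a transversal, and hence
$$G_k=O\big(e^{2(1+\eta)m}\big),\qquad\mathrm{OPT}_n\ge\mathrm{Mag}(T')\ge\tfrac12e^{2j(1-3\eta)m}.\tag{9}$$

*The random start.* Form $X$ by replacing $s_1$ with a cluster of distinct points near $s_1$, so that $\#X=\max\{n,mk\}$. A random start lies in the cluster with probability $1-o(1)$.

Let the radius of the cluster tend to $0$, with $n$ fixed. By continuity, the strict comparisons above persist for every start in the cluster. The weightings along these runs stay bounded, so the gains of the other cluster points tend to $0$ uniformly. For a small enough radius, every such run therefore selects $s_2,\dots,s_k$ without ties and satisfies (9).

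The choice of $\eta$ now gives $G_k\le\mathrm{OPT}_n^{1/j+\varepsilon}$ for large $n$. The bounds on $D$, $\mathrm{OPT}_n$ and $\#X$ follow from $m=\Theta(\log n)$. ∎

### A.6 Proof of Theorem 5

Take $j=2$ and $\eta$ as in Section A.5. Choose $N$ so large that $\kappa>(2d)^{\max\{\beta,1/2\}}$. Let $X=T$ and $n=2d^m$. Since $\delta=\kappa^{-m}$, we have $n^\beta\delta\le1$ and $n\delta^2\le1$.

On $T$, the function $1-F$ takes the values $0$ and $-\delta$. Distinct points are at distance at least $\delta e^{-m}$, so it is $e^m$-Lipschitz. If $\#S\le n^\beta$, then (4) gives $\|1-F\|_S^2=O(e^m\sqrt m)$.

Each column has diameter less than $1$, and different columns are more than $1$ apart. So level $S_1$ of any hierarchy contains exactly one point from each column, and these are the first $n/2$ points traversed. On $S_1$ the function $1-F$ is $\delta$-Lipschitz, and (4) gives $\|1-F\|_{S_1}^2=O(\sqrt m)$.

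In both cases, Proposition 3(b) bounds the magnitude of the subset by $O(e^{2(1+\eta)m})$. Proposition 3(a) gives $\mathrm{Mag}(X)\ge e^{4(1-3\eta)m}$, and the theorem follows. ∎

### A.7 Proof of Theorem 6

For the lower bound, apply Theorem 4 with $j=2$, $\beta=1$ and $\varepsilon=1/4$. It gives a ratio of at least $n^{c/4}$ in dimension at most $C\log n$. Take $n=\lfloor e^{D/C}\rfloor$.

For the upper bound, we may assume $2\le k\le\#X$. Let $U$ attain $\mathrm{OPT}_k$. By (4), $\mathrm{Mag}(U)\le Ck$, so we may also assume $G_k\le k/16$. The potential $f$ chosen in (5) is then at least $1/2$ on $X$.

Put $R=D+2$. Let $P\subset U$ be a maximal subset with pairwise distances at least $R$, and let $\pi$ be the uniform probability measure on $P$. Write $v_D$ for the volume of the unit ball. The open balls of radius $R/2$ around $P$ are disjoint, and $\int e^{-|z|}dz=D!\,v_D$. So for every $x$,
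$$\sum_{y\in P}e^{-|x-y|}\le\frac{e^{R/2}D!}{(R/2)^D}\le2^De^{R/2}.$$
Since $1/4\le\langle\pi,f\rangle^2\le G_kE(\pi)$, we obtain $\#P\le2^{CD}G_k$.

It remains to show $\mathrm{Mag}(U)\le2^{CD}\#P$. Let $U^+$ be the $R$-neighbourhood of $U$. Its volume is at most $\#P\cdot v_D(2R)^D$. Let $\phi$ be the probability density proportional to $(1-|z|^2/R^2)_+$. Then $g=\mathbf 1_{U^+}*\phi$ equals $1$ on $U$. With $a=R/2$ and $J_a$ the Bessel function,
$$\hat\phi(\xi)=\Gamma(a+1)\,(a|\xi|)^{-a}J_a(R|\xi|).$$
Since $|J_a|\le1$ and $\Gamma(a+1)\le a^a$, we have $|\hat\phi(\xi)|\le\min\{1,|\xi|^{-a}\}$.

The Fourier transform of $e^{-|z|}$ is $D!\,v_D(1+|\xi|^2)^{-(D+1)/2}$. Cauchy–Schwarz in the frequency domain and Plancherel's identity give
$$\mathrm{Mag}(U)=\|g\|_U^2\le\frac{\mathrm{vol}(U^+)}{D!\,v_D}\,\sup_\xi|\hat\phi(\xi)|^2(1+|\xi|^2)^{(D+1)/2}\le2^{(D+1)/2}\,\frac{(2R)^D}{D!}\,\#P .$$
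As $R^D/D!\le e^R$, this is at most $2^{CD}\#P$. ∎
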